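# A CLOSURE CRITERION FOR SUFFICIENTNESS POSTULATES OF JOHNSON'S TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give each cell its own partition of the remaining cells, and suppose that its predictive probability depends only on its own count and the totals over that partition. For priors giving every cell positive mass almost surely, we show that the consequences of such a postulate are governed by a closure operation on sets of cells. On a countable space this decides which postulates imply which, and exactly which force a Dirichlet (or degenerate) prior, or a neutral to the right prior. On a finite space it factorizes the law of the sample and identifies the postulates that characterize priors built on a tree. The sufficient conditions extend to continuous spaces under a regularity assumption on the predictive laws.

*AMS subject classifications.* Primary 62F15; secondary 60G09, 62E10.
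*Key words and phrases.* Dirichlet distribution, exchangeability, neutral to the right process, prediction, sufficientness.

## 1. Introduction

Consider an exchangeable sequence $X_1,X_2,\dots$ with values in $\Omega$. By de Finetti's theorem its terms are iid given a random probability measure $F$, whose law is the prior. One way to choose the prior is to declare which features of the data matter for prediction, and to deduce the rest.

Until Section 3, $\Omega$ is a finite or countable set of at least three cells, and **we assume that $p_k=F(\{k\})>0$ almost surely for every $k$.** Write $n=(n_k)$ for the vector of cell counts, $n(A)=\sum_{k\in A}n_k$ and $|n|=n(\Omega)$, and let $e_k$ stand for one observation at $k$. A sample sequence with counts $n$ has probability $M(n)=E\prod_kp_k^{n_k}$. The predictive probability of cell $k$ is $f_k(n)=M(n+e_k)/M(n)$, so that

$$f_k(n)\,f_l(n+e_k)=f_l(n)\,f_k(n+e_l).\tag{1}$$

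**EXAMPLE 1.** Johnson (1932) postulated that $f_k$ depends only on $n_k$ and $|n|$. The prior is then Dirichlet or degenerate, that is, a point mass [Zabell (1982)].

**EXAMPLE 2.** On ordered cells, Walker and Muliere (1999) let $f_k$ depend on $n_1,\dots,n_k$ and on the number of observations beyond $k$. This characterizes the neutral to the right priors of Doksum (1974), for which the hazards $p_k/\sum_{l\ge k}p_l$ are independent. In their Remark 1 they ask why the position of an observation should matter on one side of $k$ and not on the other.

In both examples each cell $k$ has a partition of $\Omega\setminus\{k\}$, and $f_k$ depends only on $n_k$ and the totals over its classes. We ask what follows when the partitions are arbitrary. It is convenient to break such a postulate into elementary statements.

**DEFINITION 1.** For distinct cells $k,i,j$, the *judgment* $(k;i,j)$, identified with $(k;j,i)$, is the statement

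$$f_k(n+e_i)=f_k(n+e_j)\qquad\text{for all }n.\tag{2}$$

A *postulate* is a set $R$ of judgments. A *model* of $R$ is a prior that satisfies them all.

**DEFINITION 2.** A set $S\subset\Omega$ is *closed* for $R$ if $(k;i,j)\in R$ and $k,i\in S$ imply $j\in S$. The smallest closed set containing $k$ and $i$ is denoted by $\langle k,i\rangle$.

One finds $\langle k,i\rangle$ by starting from $\{k,i\}$ and adding cells for as long as the rule in Definition 2 requires. We prove the following.

- The judgment $(k;i,j)$ holds in every model of $R$ if and only if $j\in\langle k,i\rangle$ and $i\in\langle k,j\rangle$ (Theorem 2).
- All models are Dirichlet or degenerate if and only if $\langle k,i\rangle=\Omega$ for all distinct $k,i$. On ordered cells, all are neutral to the right if and only if every closed set with at least two cells is a tail (Corollary 1).
- For finite $\Omega$, a prior is a model if and only if $M$ factorizes over the closed sets (Theorem 1).
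- For finite $\Omega$, every postulate determines a tree on which its models have independent splits, and we say exactly when this describes all the models (Theorem 3).
- For finite $\Omega$, either the models contain a free function, or those with a positive continuous density are exactly the Dirichlet tree priors whose nodes are closed (Theorem 4).

The question in Example 2 is answered by Corollary 3. If the position of an observation on the other side is declared irrelevant even once, the prior becomes Dirichlet or degenerate over the whole stretch of cells concerned.

Earlier characterizations treat particular postulates. Besides the two above there is one for Pólya trees [Walker and Muliere (1997b)]. Others rest on neutrality [Connor and Mosimann (1969)]; see Darroch and Ratcliff (1971), Fabius (1973), James and Mosimann (1980) and Bobecka and Wesołowski (2007). The closest in aim is Sakowicz and Wesołowski (2014), who study which pairs of partitions characterize the Dirichlet distribution through neutrality. Neutrality of a single set is a postulate in our sense. Neutrality for a partition that pools several sets at once, as in that paper and in Geiger and Heckerman (1997), is in general not. Neither are postulates involving the number of distinct values [Bacallado, Battiston, Favaro and Trippa (2017)]. We know of no earlier treatment of an arbitrary set of judgments.

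Theorem 1 is an analogue of the Hammersley–Clifford theorem [Besag (1974)], and Theorem 2 of the completeness theorems for conditional independence [Geiger and Pearl (1993)]. The proof of our key Lemma 3 sorts a system of binomial equations by the variables that vanish, an idea from Eisenbud and Sturmfels (1996). It combines this with an averaging argument that uses samples of unbounded size.

Section 2 contains the discrete theory. Section 3 carries the sufficient conditions over to continuous sample spaces.

## 2. Results in the discrete case

The main argument uses only two properties of $f$, which we isolate for later use. Let $\Omega$ be any set. A positive function $f_k(n)$, defined for $k\in\Omega$ and finitely supported $n$, is a *regular rule* if it satisfies (1) and, for every finite $E\subset\Omega$ and $k\in E$,

$$\log f_k(n)=o(|n|)\quad\text{as }|n|\to\infty\text{ with }n\text{ supported in }E.\tag{3}$$

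**LEMMA 1.** *Let $(W_k)_{k\in\Omega}$ be random variables with $0<W_k\le c_k$ almost surely, for constants $c_k$. Put $M(n)=E\prod_kW_k^{n_k}$. Then $f_k(n)=M(n+e_k)/M(n)$ is a regular rule. In particular, the predictive probabilities of any prior considered in this section form a regular rule.*

**PROOF.** Identity (1) is clear. For (3), restrict to $E$ and rescale so that $c_k=1$, which gives $f_k\le1$. By compactness it suffices to consider sequences with $|n|\to\infty$ and $n/|n|\to v$. Let $\psi=\prod_lW_l^{v_l}$, and let $s>0$ be its essential supremum.

For $0<\eta<1$ we eventually have $n_l\ge(1-\eta)|n|v_l$ for all $l$, and so $M(n)\le s^{(1-\eta)|n|}$. Hence $\limsup|n|^{-1}\log M(n)\le\log s$.

For $0<s'<s$ there is $\varepsilon>0$ such that the event $\{\psi>s',\ \min_lW_l>\varepsilon\}$ has positive probability. On this event $\log(W_k\prod_lW_l^{n_l})=|n|(\log\psi+o(1))$ uniformly. Hence $\liminf|n|^{-1}\log M(n+e_k)\ge\log s'$. Letting $s'\uparrow s$ gives (3). □

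Now let $R$ be a postulate on a finite set $E$, and let $A$ be closed. Join $i,j\in A$ by an *edge* if $(k;i,j)\in R$ for some $k\in A$. The connected components of this graph are the *blocks* of $A$.

**LEMMA 2.** *Every union of blocks of $A$ is closed. Suppose that $k\in A$, and that every closed set containing $k$ contains both or neither of $i,j$. Then $i$ and $j$ are both outside $A$ or in the same block.*

**PROOF.** Let $U$ be a union of blocks, and let $(k';i',j')\in R$ with $k',i'\in U$. Then $j'\in A$, and $j'$ is joined to $i'$. So $j'\in U$.

For the second claim, suppose that $i$ lies in a block $B'$ that does not contain $j$. Let $B$ be the block of $k$. If $j\notin B$, the closed set $B\cup B'$ contains $k,i$ but not $j$. If $j\in B$, the closed set $B$ contains $k,j$ but not $i$. Both are excluded. □

By (1), a regular rule on $E$ determines a function $K$ on $\{0,1,\dots\}^E$ with

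$$\Delta_kK(n):=K(n+e_k)-K(n)=\log f_k(n).$$

For a prior, $K=\log M$. Let real polynomials in the variables $(\xi_k)_{k\in E}$ act on functions of $n$ by $\xi_k=\Delta_k$. Then (2) reads

$$\xi_k(\xi_i-\xi_j)K=0.$$

Let $I$ be the ideal generated by these quadratics for $(k;i,j)\in R$. Let $\mathfrak m$ be the ideal of polynomials without constant term.

For closed $A$, let $V_A\subset\mathbb R^E$ be the space of vectors that vanish off $A$ and are constant on its blocks. The polynomials vanishing on $V_A$ form an ideal $J_A$. It is generated by the $\xi_l$ with $l\notin A$ and the $\xi_i-\xi_j$ with $\{i,j\}$ an edge of $A$. Put $J=\bigcap_AJ_A$.

**LEMMA 3.** *If a regular rule on $E$ satisfies $R$, then $PK=0$ for every $P\in J$.*

**PROOF.** Fix $P\in J$. For any $A\subset E$, closed or not, write $\xi_A=\prod_{k\in A}\xi_k$. We first show that

$$\xi_AP\equiv\sum_{l\notin A}\xi_lQ_l\pmod I,\qquad\text{with every }Q_l\in\mathfrak m.\tag{4}$$

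There are three cases.

*The set $A$ is not closed.* There is $(k;i,j)\in R$ with $k,i\in A$ and $j\notin A$. Since $\xi_k\xi_i\equiv\xi_k\xi_j$, we get $\xi_AP\equiv\xi_j\,\xi_{A\setminus\{i\}}P$. The cofactor of $\xi_j$ is divisible by $\xi_k$, so it lies in $\mathfrak m$.

*The set $A$ is closed and nonempty.* Express $P$ through the generators of $J_A$ and multiply by $\xi_A$. For each edge we have $\xi_A(\xi_i-\xi_j)\in I$. The remaining terms have the form (4), with each $Q_l$ divisible by $\xi_A$.

*The set $A$ is empty.* Singletons are closed, so $P$ vanishes on every coordinate axis. It therefore has no constant or linear terms, and (4) holds.

We now prove $\xi_APK=0$ by downward induction on $|A|$; the case $A=\varnothing$ is the lemma. Put $H=\xi_APK$. By (4),

$$H=\sum_{l\notin A}\Delta_lH_l,\qquad H_l=Q_lK.$$

If $A=E$, the sum is empty and $H=0$. Otherwise the induction hypothesis gives $\Delta_lH=0$ for all $l\notin A$. Thus, for any $n$, the function $H$ is constant on the box

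$$B_t=n+\{0,\dots,t-1\}^{E\setminus A}.$$

Average over $B_t$. The average of $\Delta_lH_l$ telescopes in direction $l$, and so

$$|H(n)|\le\frac2t\sum_{l\notin A}\max_{B_{t+1}}|H_l|.$$

Since $Q_l\in\mathfrak m$, each $H_l$ is a finite linear combination of translates of the functions $\log f_k$. By (3) the maxima are $o(t)$. Letting $t\to\infty$ gives $H(n)=0$. □

**THEOREM 1.** *Let $\Omega$ be finite. A prior is a model of $R$ if and only if there are positive functions $g_A$ such that*

$$M(n)=\prod_{A\text{ closed}}g_A\big(n(B):B\text{ a block of }A\big).\tag{5}$$

**PROOF.** Let $(k;i,j)\in R$. If $k\notin A$, then $\Delta_k$ annihilates $\log g_A$. If $k\in A$, then $\Delta_i-\Delta_j$ annihilates it, by Lemma 2. So (5) implies $R$.

For the converse, identify a function $G$ of $n$ with the linear functional $P\mapsto(PG)(0)$ on polynomials. This is a bijection, because the polynomials $\prod_k(1+\xi_k)^{n_k}$ form a basis and the functional takes the value $G(n)$ on them. An ideal annihilates $G$ exactly when the functional vanishes on that ideal.

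By Lemmas 1 and 3, the functional of $K=\log M$ vanishes on $J$. The natural map $\mathbb R[\xi]/J\to\bigoplus_A\mathbb R[\xi]/J_A$ is injective. Extending the functional to the direct sum gives $K=\sum_AK_A$, with $K_A$ annihilated by $J_A$. So $K_A$ is unchanged when an observation is added outside $A$ or moved within a block. It is therefore a function of the block totals. □

In Example 1 the nonempty closed sets are the singletons and $\Omega$, each with one block. In Example 2 they are the singletons and the tails, and the tail starting at $k$ has blocks $\{k\}$ and $\{l:l>k\}$. There (5) is the factorization found by Walker and Muliere (1999).

**LEMMA 4.** *Let a regular rule on an arbitrary set $\Omega$ satisfy $R$. If $k,i,j$ are distinct, $j\in\langle k,i\rangle$ and $i\in\langle k,j\rangle$, then the rule satisfies $(k;i,j)$.*

**PROOF.** Fix $n$. Each of the two memberships is derived using finitely many judgments. Take a finite set $E$ containing $k,i,j$, the cells of those judgments and the support of $n$. Keep only the judgments of $R$ that lie within $E$.

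Every closed subset of $E$ containing $k$ then contains both or neither of $i,j$. By Lemma 2, $\xi_k(\xi_i-\xi_j)$ vanishes on every $V_A$. Lemma 3 now gives (2) at $n$. □

**THEOREM 2.** *Let $\Omega$ be finite or countable, and let $R,R'$ be postulates. Every model of $R$ is a model of $R'$ if and only if every set closed for $R$ is closed for $R'$. In particular, $(k;i,j)$ holds in all models of $R$ if and only if $j\in\langle k,i\rangle$ and $i\in\langle k,j\rangle$.*

**PROOF.** Sufficiency follows from Lemmas 1 and 4.

For necessity, take a Dirichlet prior with positive summable parameters $\alpha_k$ and reweight it in proportion to $F(S)$, where $S\ne\varnothing$. This multiplies $M(n)$ by a constant times $(\alpha(S)+n(S))/(\alpha(\Omega)+|n|)$. Hence

$$f_k(n)=\frac{\alpha_k+n_k}{\alpha(\Omega)+|n|+1}\left\{1+\frac{1_S(k)}{\alpha(S)+n(S)}\right\}.\tag{6}$$

This rule violates $(k;i,j)$ exactly when $S$ contains $k$ and precisely one of $i,j$. So it is a model of a postulate if and only if $S$ is closed for that postulate. A set closed for $R$ but not for $R'$ therefore gives a model of $R$ that is not a model of $R'$. □

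The next lemma is Johnson's argument, in the form we need.

**LEMMA 5.** *Let $\Omega$ have at least three points, and let a positive function $f$ satisfy (1) and every judgment. Then $f_k(n)=\gamma(|n|)u_k(n_k)$ with $\gamma(0)=1$. If $f$ is the predictive rule of a prior on a finite or countable $\Omega$, that prior is Dirichlet or degenerate.*

**PROOF.** The judgments give $f_k(n)=h_k(n_k,|n|)$. Apply (1) with $n_k=a$, $n_l=0$ and $m-a$ observations at a third point. This yields

$$\frac{h_k(a,m+1)}{h_k(a,m)}=\frac{h_l(0,m+1)}{h_l(0,m)}\qquad(k\ne l,\ a\le m).$$

So the ratio depends only on $m$, which proves the first claim.

If $\sum_kf_k=1$, then $\sum_ku_k(n_k)$ depends only on $|n|$. Thus $u_k(a+1)-u_k(a)=u_l(b+1)-u_l(b)$ for all $k\ne l$ and all $a,b$. These increments have a common value $d$, which is nonnegative because $u_k$ is positive. Therefore $f_k(n)=(u_k(0)+dn_k)/(1+d|n|)$. This is the Dirichlet rule if $d>0$, and the iid rule if $d=0$. □

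**COROLLARY 1.** (a) *All models of $R$ are Dirichlet or degenerate if and only if $\langle k,i\rangle=\Omega$ for all $k\ne i$.*

(b) *Let $\Omega$ be $\{1,\dots,N\}$ or $\{1,2,\dots\}$. All models of $R$ are neutral to the right if and only if every closed set with at least two cells is a tail $\{l:l\ge k\}$. The models are exactly the neutral to the right priors if and only if, in addition, every tail is closed.*

**PROOF.** Apply Theorem 2 to the postulates of Examples 1 and 2. In Example 1 a closed set with two cells is all of $\Omega$. In Example 2 a closed set with at least two cells contains everything beyond its least element, and every tail is closed. The models of these postulates are identified by Lemma 5 and by Theorem 2 of Walker and Muliere (1999). □

On $N$ cells, Johnson's postulate written out cell by cell takes $N(N-2)$ judgments. About a quarter of that number is necessary and sufficient.

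**COROLLARY 2.** *On $N\ge3$ cells, the least number of judgments that force the prior to be Dirichlet or degenerate lies between $N(N-1)/4$ and $N(N+2)/4$.*

**PROOF.** No pair of cells may be closed, and $(k;i,j)$ excludes only the pairs $\{k,i\}$ and $\{k,j\}$. This gives the lower bound.

For the upper bound, label the cells $0,\dots,N-1$ and put $s=\lfloor(N-1)/2\rfloor$. Take the judgments

$$(0;j,j+1)\quad(1\le j\le N-2),$$
$$(2a-1;2a,0)\quad\text{and}\quad(k;2a-1,2a)\quad(1\le a\le s,\ 2a<k\le N-1).$$

Suppose that a closed set contains cells $1\le i<k$. Then it contains the pair $\{2a-1,2a\}$ to which $i$ belongs, and hence contains $0$. A closed set containing $0$ and another cell is all of $\Omega$. The number of judgments is $N-2+s(N-1-s)\le N(N+2)/4$. □

We turn to explicit descriptions of the models. Call a set $A$ *neutral* if moving an observation within $A$ never changes the predictive law on the complement of $A$. In the discrete case this is the postulate consisting of all $(k;i,j)$ with $k\notin A$ and $i,j\in A$. The following link with independence is of a familiar kind [Doksum (1974); Dey, Erickson and Ramamoorthi (2003)]. It holds on any standard Borel space.

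**LEMMA 6.** *If $A$ is neutral and $F(A)>0$ almost surely, then $F(\cdot\mid A)$ is independent of the restriction of $F$ to $A^c$.*

**PROOF.** Take $A_1,\dots,A_b\subset A$ and $B_1,\dots,B_a\subset A^c$, and put

$$\psi=\prod_sF(A_s\mid A),\qquad\phi=\prod_rF(B_r),\qquad w=F(A)^b.$$

Then $E(w\psi\phi)$ is the probability that successive observations fall in $A_1,\dots,A_b,B_1,\dots,B_a$. By neutrality it equals $c\,E(w\psi)$, where $c$ does not depend on the choice of $A_1,\dots,A_b$. Taking every $A_s=A$ gives $E(w\phi)=c\,Ew$. Hence $E\{w\phi(\psi-\kappa)\}=0$, where $\kappa=E(w\psi)/Ew$.

The products $\phi$ generate the $\sigma$-field $\mathcal G$ of the restriction of $F$ to $A^c$, and $w$ is positive and $\mathcal G$-measurable. So $E(\psi\mid\mathcal G)=\kappa$. The expectations of the products $\psi$ determine the law of $F(\cdot\mid A)$, which completes the proof. □

For the rest of this section $\Omega$ is finite. Two sets *overlap* if they meet and neither contains the other.

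**DEFINITION 3.** A *tree* $\mathcal T$ is a family of nonempty sets, called nodes, which includes $\Omega$ and the singletons and in which no two sets overlap. The *children* of a node $A$ are the maximal nodes properly contained in $A$. Its *split* is the vector of ratios $F(B)/F(A)$ over its children $B$.

In a *marked tree*, some of the nodes with at least three children are marked. The class $\mathcal D(\mathcal T)$ consists of the priors whose splits are independent, and are Dirichlet or constant at the marked nodes. The family $\mathcal N(\mathcal T)$ consists of the nodes and the nonempty unions of children of a marked node.

**LEMMA 7.** *A prior belongs to $\mathcal D(\mathcal T)$ if and only if every set in $\mathcal N(\mathcal T)$ is neutral.*

**PROOF.** When the splits are independent,

$$f_k(n)=\prod_{A\ni k}\varphi^A_{B(A,k)}\big(n(B):B\text{ a child of }A\big).\tag{7}$$

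Here the product runs over the nonsingleton nodes containing $k$, $B(A,k)$ is the child containing $k$, and $\varphi^A$ is the predictive rule for the split of $A$.

Moving an observation within a node that does not contain $k$ changes no factor in (7). Now move it between two children of a marked node $A$, neither of which contains $k$. Only the factor for $A$ could change, and it does not if that split is Dirichlet or constant. This proves necessity.

Conversely, list the nodes with ancestors before descendants. The split of $A$ is a function of $F(\cdot\mid A)$, and all earlier splits are functions of the restriction of $F$ to $A^c$. By Lemma 6 the splits are independent, so (7) holds. At a marked node the union of any two children is neutral. By (7), $\varphi^A$ then satisfies every judgment, and Lemma 5 applies. □

A family of nonempty sets is *partitive* if it includes $\Omega$ and the singletons and, together with any two overlapping members, their union, intersection, differences and symmetric difference. We use the theorem of Chein, Habib and Maurer (1981) that every partitive family equals $\mathcal N(\mathcal T)$ for some marked tree $\mathcal T$.

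For any family $\mathcal F$, let $\mathcal F^\perp$ consist of the nonempty sets that overlap no member of $\mathcal F$. The next lemma is known [see McConnell (2004)], and we include its short proof.

**LEMMA 8.** *The family $\mathcal F^\perp$ is partitive. If $\mathcal F$ is partitive, then $\mathcal F^{\perp\perp}=\mathcal F$.*

**PROOF.** Let $S,T\in\mathcal F^\perp$ overlap, and let $A\in\mathcal F$. If $A$ contains one of $S,T$, it must contain the other. Otherwise $A$ lies in one of the four regions determined by $S$ and $T$. In either case it overlaps none of the sets required by the definition of a partitive family.

Now let $\mathcal F=\mathcal N(\mathcal T)$. A set that overlaps no node is either a node, or a union of at least two but not all children of a node $A$. Such a union overlaps a member of $\mathcal N(\mathcal T)$ exactly when $A$ is marked. So $\mathcal F^\perp$ is obtained by exchanging marked and unmarked among the nodes with at least three children. Doing this twice returns $\mathcal F$. □

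**THEOREM 3.** *Let $\Omega$ be finite, and let $\mathcal C$ be the family of nonempty closed sets of $R$. Let $\mathcal T$ be the marked tree with $\mathcal N(\mathcal T)=\mathcal C^\perp$.*

(a) *Every model of $R$ belongs to $\mathcal D(\mathcal T)$, and this is the smallest class of the form $\mathcal D(\mathcal T')$ that contains all the models.*

(b) *The models are exactly $\mathcal D(\mathcal T)$ if and only if $\mathcal C$ is partitive. This is always so when $R$ asserts the neutrality of some family of sets and nothing else.*

**PROOF.** A set $S$ is closed for the postulate that $A$ is neutral exactly when $S$ does not overlap $A$. By Theorem 2, the nonempty sets that are neutral in all models of $R$ are therefore those in $\mathcal C^\perp$. Lemma 7 shows that the models lie in $\mathcal D(\mathcal T)$. If they also lie in $\mathcal D(\mathcal T')$, then $\mathcal N(\mathcal T')\subset\mathcal C^\perp$, and so $\mathcal D(\mathcal T)\subset\mathcal D(\mathcal T')$.

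By Lemma 7, $\mathcal D(\mathcal T)$ is the class of models of a postulate whose nonempty closed sets are $\mathcal C^{\perp\perp}$. By Theorem 2 it equals the class of models of $R$ if and only if $\mathcal C=\mathcal C^{\perp\perp}$. By Lemma 8 this means that $\mathcal C$ is partitive. Finally, if $R$ asserts the neutrality of the sets in $\mathcal F$, then $\mathcal C=\mathcal F^\perp$, which is partitive. □

**COROLLARY 3.** *Let $\Omega=\{1,\dots,N\}$.*

(a) *Let $a<b<c$. A neutral to the right prior satisfies the single judgment $(c;a,b)$ if and only if*

$$\Big(p_a,\dots,p_b,\sum_{l>b}p_l\Big)\Big/\sum_{l\ge a}p_l$$

*is Dirichlet or constant.*

(b) *A postulate that holds for all neutral to the right priors with beta hazards holds for all neutral to the right priors.*

**PROOF.** (a) Add $(c;a,b)$ to the postulate of Example 2. The tails that cease to be closed are those starting in $\{a+1,\dots,b\}$. The remaining nonempty closed sets form a tree, hence a partitive family. Its only node with more than two children is the tail starting at $a$, and the displayed vector is the split of that node. Apply Theorem 3.

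(b) If $S$ is a tail, $F(S)$ is a product of complements of hazards. So the prior (6) has independent beta hazards, and every tail must be closed for the postulate. Apply Theorem 2. □

**REMARK 1.** By part (a), the asymmetry in Example 2 is what keeps the prior from being Dirichlet. The one extra judgment $(N;1,N-1)$ makes the whole prior Dirichlet or degenerate, which sharpens the characterization of James and Mosimann (1980). By part (b), the postulate of Example 2 is the strongest one compatible with all the discrete beta-Stacy priors of Walker and Muliere (1997a). No postulate of this type can single out that family.

Our last discrete result also covers postulates whose closed sets do not fit on one tree. A *Dirichlet tree prior* on $\mathcal T$ has independent Dirichlet splits at all nonsingleton nodes [Dennis (1991)].

**THEOREM 4.** *Let $\Omega$ be finite.*

(a) *Suppose that some closed set has two distinct blocks $B_1,B_2$. Then, for every bounded positive measurable function $g$, the density proportional to $g\{F(B_1)/F(B_1\cup B_2)\}$ on the simplex defines a model of $R$.*

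(b) *Suppose that every nonempty closed set has just one block. Then the models with a positive continuous density on the open simplex are exactly the Dirichlet tree priors on trees whose nodes are closed.*

**PROOF.** (a) Relative to the uniform prior, $M(n)$ is multiplied by a function of $n(B_1)$ and $n(B_2)$. So (5) holds.

(b) For a Dirichlet tree prior, $M$ is a product of functions of the node totals. If the nodes are closed, (5) holds.

Conversely, let a model have density $\pi$ with respect to the uniform law, and put $h(q)=\log\pi(q/q(\Omega))$ on the open positive orthant. For a vector $x$ of positive integers let

$$L(x)=\log Ee^{h(\Gamma)},$$

where the $\Gamma_k$ are independent gamma variables with shapes $x_k$ and unit scale. Then $e^{L(x)}$ is the ratio of $M$ to the corresponding function for the uniform prior, at the counts $n_k=x_k-1$. By Theorem 1, $L$ is a sum of functions of the single variables $x(S)$, $S\in\mathcal C$.

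We use repeated differencing, as in the classical proof of the Darmois–Skitovich theorem. Call a list of integer vectors $v_1,\dots,v_m$ *covering* if each $S\in\mathcal C$ has $v_a(S)=0$ for some $a$. Successive differences along integer multiples of the vectors of a covering list annihilate $L$.

*Step 1: a differential equation for $h$.* For a positive integer vector $u$, we have $L(tu)\to h(u)$ as $t\to\infty$ through the integers. Indeed, $\pi$ is continuous and integrable, and the Dirichlet density with parameter $tu$ tends uniformly to zero outside any neighborhood of $u/u(\Omega)$.

So the same differences annihilate $h$ at integer points. By homogeneity and continuity they do so at all points and for all real step lengths for which they are defined. Hence, in the sense of distributions,

$$\partial_{v_1}\cdots\partial_{v_m}h=0\qquad\text{for every covering list.}\tag{8}$$

*Step 2: the density is a product of powers.* Put $r=|\mathcal C|$ and fix $S\in\mathcal C$. For each $T\ne S$ in $\mathcal C$, choose an integer vector $v_T$ with $v_T(T)=0\ne v_T(S)$. Let $P_S=\prod_{T\ne S}\partial_{v_T}$.

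By (8), $P_Sh$ has zero derivative along every integer vector $w$ with $w(S)=0$. It therefore depends only on $q(S)$. It is also homogeneous of degree $1-r$, so it is a multiple of $q(S)^{1-r}$.

Now $P_S\log q(S)$ is a nonzero multiple of $q(S)^{1-r}$, while $P_S\log q(T)=0$ for $T\ne S$. So there are constants $c_S$ such that

$$h_0=h-\sum_Sc_S\log q(S)$$

is annihilated by every $P_S$ and by all the operators in (8).

The symbols of these operators have no common complex zero except the origin. A nonzero multiple of $1_S$ is not a zero of $P_S$. For any other nonzero $\zeta$ we can choose, for each $S$, an integer vector $v$ with $v(S)=0$ and $v\cdot\zeta\ne0$, and these vectors form a covering list. By the Nullstellensatz, all derivatives of $h_0$ of some order vanish, so $h_0$ is a polynomial.

Since $h_0(tq)=h_0(q)-(\sum_Sc_S)\log t$, it follows that $\sum_Sc_S=0$ and that $h_0$ is constant. Thus

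$$\pi\propto\prod_{S\in\mathcal C}F(S)^{c_S}.\tag{9}$$

*Step 3: sets with nonzero exponents do not overlap.* When $x=tu$, the vector $\Gamma/t$ has mean $u$ and independent coordinates with variances $u_k/t$. Every fixed positive or negative moment of $\Gamma(S)/t$ is bounded for large $t$. Taylor's formula therefore gives

$$2t\{L(tu)-h(tu)\}\to\sum_ku_k\{\partial_k^2h+(\partial_kh)^2\}(u)=W(u),$$

where

$$W(u)=-\sum_S\frac{c_S}{u(S)}+\sum_{S,T}c_Sc_T\frac{u(S\cap T)}{u(S)\,u(T)}.$$

By Step 2, $L-h$ is also a sum of functions of the $x(S)$. As in Step 1, the homogeneous function $W$ satisfies (8). This is an identity of rational functions, so it holds outside the orthant as well.

Suppose that $S,T\in\mathcal C$ overlap. The only nonzero indicator vectors in the span of $1_S$ and $1_T$ are $1_S$ and $1_T$ themselves. We can therefore choose a covering list with

$$v_S(S)=0\ne v_S(T),\qquad v_U(U)=v_U(T)=0\ne v_U(S)\quad(U\in\mathcal C,\ U\ne S).$$

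Apply $\prod_U\partial_{v_U}$ to $W$ and multiply by $u(S)^ru(T)^2$. Evaluate the result at a generic point of the subspace $u(S)=u(T)=0$. There $u(S\cap T)$ and all the other $u(U)$ are nonzero.

A term survives only if it has a pole of order $r$ in $u(S)$ and of order 2 in $u(T)$. It must come from $2c_Sc_Tu(S\cap T)/\{u(S)u(T)\}$, with $\partial_{v_S}$ acting on $1/u(T)$ and all other derivatives acting on $1/u(S)$. Its value is a nonzero multiple of $c_Sc_T$. Hence $c_Sc_T=0$.

The sets with $c_S\ne0$, together with $\Omega$ and the singletons, thus form a tree of closed sets. Change variables in (9) to the splits of this tree. Each $F(S)$, and also the Jacobian, is a product of powers of split coordinates. The splits are therefore independent and Dirichlet. □

**EXAMPLE 3.** Let the cells be the points of a finite projective plane, and let $f_k$ depend only on $n_k$ and the counts on the lines through $k$. The nonempty closed sets are the points, the lines and the plane, each with one block. Any two lines overlap. So the models with a positive continuous density are the Dirichlet tree priors that have at most one line as an intermediate node.

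**REMARK 2.** When $\mathcal C$ is not partitive and some closed set has several blocks, Theorems 1, 2 and 3(a) still apply, but we do not have an explicit parametrization of the models. New possibilities do arise. On five cells, take the tree with intermediate nodes $\{2,3,4,5\}$, $\{2,3\}$ and $\{4,5\}$. The judgment $(1;2,3)$ holds whenever the two upper splits are independent of the two lower ones, whatever the dependence within each pair.

## 3. Results in the continuous case

Now let $\Omega$ be a standard Borel space with a diffuse $\sigma$-finite measure $\nu$. Suppose that the predictive laws of the exchangeable sequence have versions

$$P(X_{|n|+1}\in B\mid n)=\sum_{x\in B:\,n_x>0}f_x(n)+\int_Bf_x(n)\,\nu(dx)\tag{10}$$

that are probability measures for every $n$, **where $f$ is a regular rule.** Thus $f_x(n)$ is a mass at an observed point and a density elsewhere.

Dirichlet processes with a positive density with respect to $\nu$ satisfy this assumption. So do beta-Stacy processes with positive continuous parameter functions. In both cases $f_x(n)$ is bounded above and below by powers of $|n|+2$ when the support of $n$ is confined to a finite set. Judgments and closed sets are defined as before, with points in place of cells.

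**THEOREM 5.** *Suppose that the regular rule in (10) satisfies a postulate $R$.*

(a) *The rule satisfies every judgment $(x;y,y')$ with $y'\in\langle x,y\rangle$ and $y\in\langle x,y'\rangle$.*

(b) *If $\langle x,y\rangle=\Omega$ for all $x\ne y$, then $F$ is a Dirichlet process.*

(c) *Let $\Omega=(0,\infty)$, with $F((t,\infty))>0$ almost surely for each $t$. If every closed set with at least two points is a ray extending to $+\infty$, then $F$ is neutral to the right.*

**PROOF.** Part (a) is Lemma 4.

For (b), all judgments hold by (a), and Lemma 5 gives $f_x(n)=\gamma(|n|)u_x(n_x)$. Let $\alpha(dx)=u_x(0)\nu(dx)$, which is the law of $X_1$. Since (10) has total mass one,

$$1+\sum_{x:\,n_x>0}u_x(n_x)=1/\gamma(|n|).$$

Put $v_x(0)=0$, and $v_x(a)=u_x(a)$ for $a\ge1$. As in Lemma 5, all increments of all the $v_x$ have a common value $d$, and $d=u_x(1)>0$. The predictive law is therefore

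$$\frac{\alpha+d\sum_xn_x\delta_x}{1+d|n|}.$$

By Blackwell and MacQueen (1973), $F$ is a Dirichlet process with parameter $\alpha/d$.

For (c), part (a) gives $(x;y,y')$ whenever $y,y'>x$. So each set $(t,\infty)$ is neutral. Take $0=t_0<t_1<\dots<t_m$ and put $V_r=F((t_r,\infty))/F((t_{r-1},\infty))$. By Lemma 6, $V_{r+1}$ is independent of $(V_1,\dots,V_r)$. The $V_r$ are thus independent, which is Doksum's definition of a neutral to the right process. □

**EXAMPLE 4.** On the circle $\mathbb R/\mathbb Z$, imitate Example 2 by requiring that $f_x$ ignore where an observation falls in the arc $(x,x+\frac12]$. Of any two distinct points, one lies in the arc of the other. So a closed set with two points contains some $x$ together with its whole arc. It then contains the arcs of $x+\frac14$ and $x+\frac12$, and is the whole circle. Among priors of the form (10), the one-sided postulate on a circle admits only Dirichlet processes.

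**COROLLARY 4.** *Let $F$ have a jointly measurable random density $\varphi$ with respect to $\nu$, where $0<\varphi(x)\le c(x)$ almost surely for each $x$, with $c(x)$ finite and nonrandom. Let $f_x(n)$ be the predictive density defined as in Lemma 1 with $W_x=\varphi(x)$. If $f$ satisfies a postulate with $\langle x,y\rangle=\Omega$ for all $x\ne y$, then the observations are independent.*

**PROOF.** Lemmas 1, 4 and 5 give $f_x(n)=\gamma(|n|)u_x(0)$ off the support of $n$, which is $\nu$-null. Integrating over $x$ gives $\gamma\equiv1$. So the predictive law does not depend on the data. □

**REMARK 3.** The conditions in this section are sufficient, and we do not claim that they are necessary. The counterexample (6) needs a closed set of positive measure, whereas on a continuous space a closed set may be null.
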